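# Tight Bounds for Inference in Plated Factor Graphs with Markov Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

Obermeyer et al. (2019a) showed, under the Exponential Time Hypothesis, that tensor variable elimination succeeds precisely when a plated factor graph admits polynomial-time inference. We replace this yes-or-no criterion by a formula for the cost, and we allow the instances of a plate to interact through fixed lags. For each such graph we give an explicit function $W$ of the plate sizes and prove that the unrolled graph has treewidth $\Theta(W)$. Inference takes $2^{O(W)}$ operations per node. Unconditionally, every sum-product circuit needs $2^{\Omega(W)}$ gates. The unrolled graph also encodes every 3-CNF formula of size $\Omega(W)$, even with binary variables. It follows that exactly three patterns cause intractability: crossing plates, grids, and coupled chains. Inference takes linearly many operations in their absence and is #P-hard otherwise.

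## 1 Introduction

A plated factor graph describes a large graphical model by a small template and a list of plate sizes. One would like to read the cost of inference from this description. The main theorem of Obermeyer et al. (2019a, Theorem 2) does so in part: their algorithm accepts a template if and only if inference is polynomial in the plate sizes.

That theorem has three limitations. It does not determine the cost of a rejected template, which may be $2^{\Theta(n)}$ or $2^{\Theta(n^5)}$ on plates of size $n$, or modest when some plates are small. It excludes dependencies between instances of a plate, so the time axis of a hidden Markov model cannot be a plate. Finally, its lower bound assumes the Exponential Time Hypothesis (ETH), whose refutation was announced in 2026 (see MIT Hardness Group, 2026).

This paper removes all three limitations. We add lags to the model and define a width $W$ by linear algebra on the template. We then prove that $W$ determines the exponent of sum-product inference up to a constant factor, uniformly over all ratios of the plate sizes. For unrestricted algorithms we give a reduction from #3SAT that loses only a constant factor in size. No proof uses ETH or its refutation.

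## 2 Related Work

Repeated temporal structure is exploited by Bilmes (2010), by the Markov products of Obermeyer et al. (2019b), and by the factor graph grammars of Chiang and Riley (2020). Gehrke (2021) studies completeness of a lifted temporal algorithm. Cozman and Mauá (2018) prove hardness for particular plate models. The lag-free tractability criterion resembles the hierarchical condition of Dalvi and Suciu (2007). We know of no earlier formula for the treewidth of a general unrolled template, even without lags.

Lower bounds for arbitrary graphs of large treewidth are due to Chandrasekaran et al. (2008), Kwisthout et al. (2010) and Marx (2010). They are conditional, lose at least a logarithmic factor in the exponent, and take the treewidth as given. Komarath et al. (2023) tie monotone circuit size to treewidth using the parse trees of Jerrum and Snir (1982). Lemma A.5 is their argument in our notation.

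Grids are a special case of our model. Their treewidth is known up to constants (Hickingbotham and Wood, 2021), as are optimal embeddings into them (Kolmogorov and Barzdin, 1967; de Berg et al., 2020). Describing the components of a periodic graph through cycle displacements is standard (Cohen and Megiddo, 1991).

From Korhonen and Lokshtanov (2024) we borrow the method of finding a minor by subdividing its edges twice and applying the local lemma to random paths. They bound collisions one vertex at a time. In an $n\times n\times n$ grid this yields minors with about $n$ edges, whereas we need $n^2$. Our main technical contributions are a path system with the optimal collision probability and a matching decomposition.

## 3 Model: Lagged Plated Factor Graphs

**Definition 1.** A *lagged plated factor graph* $G$ is a finite bipartite multigraph of variables and factors, together with a set $B$ of plates. Each vertex $z$ has a plate set $P(z)\subseteq B$, and each plate contains some vertex. Each edge $e=(v,f)$ satisfies $P(v)\subseteq P(f)$ and carries a *lag* $\delta_e\in\mathbb Z^B$ supported on $P(v)$. Each variable has a finite domain of size at least two.

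Given plate sizes $M=(M_b)$, let $\mathcal M=\prod_b\{0,\dots,M_b-1\}$. For $p\in\mathcal M$, write $z[p]$ for the copy of $z$ indexed by the restriction of $p$ to $P(z)$. Thus $z$ has
$$m_z=\prod_{b\in P(z)}M_b$$
copies. The *unrolled graph* $G_M$ joins $f[p]$ to $v[p+\delta_e]$ whenever $p$ and $p+\delta_e$ both lie in $\mathcal M$.

Each factor copy has its own table over its neighbors. Inference means computing the sum $Z$, over all assignments, of the product of the tables. When all lags vanish, this is the problem of Obermeyer et al. (2019a).

Let $N$ be the number of vertices of $G_M$, and let $G_M[U]$ be the subgraph induced by the copies of vertices in $U$. Throughout, $G$ is fixed. Constants may depend on $G$ and its domains, but never on $M$.

**Example 3.1.** A factor joined twice to the same variable, with lags $0$ and $1$, unrolls to a Markov chain.

**Example 3.2.** Take plates of sizes $R,S,T$, with $S\le T$, and variables $h_{st},x_{rst},y_{rst}$. Pairwise factors join $h_{st}$ to $x_{rst}$ and to $y_{rst}$. Further factors join $x_{rst}$ to $x_{r,s+1,t+1}$ and $y_{rst}$ to $y_{r,s-1,t+1}$. The treewidth turns out to be $\Theta(S\min(R,S))$, so a single plate size can enter quadratically.

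## 4 Inference: Elimination by Sweeping

We first define the width and give an algorithm that attains it. We then show that it is optimal and identify the tractable templates.

### 4.1 An algorithm for all templates

Let $e_b$ denote the unit vectors of $\mathbb R^B$, and put
$$K_z=\operatorname{span}\{e_b:b\notin P(z)\},\qquad L(s)=\operatorname{span}\{e_b:M_b\ge s\}.$$
The lag of a closed walk in $G$ is the sum of its edge lags, with sign $+$ from factor to variable and sign $-$ in the other direction. For a connected vertex set $U$, define
$$C_U=\bigcap_{z\in U}P(z),\qquad S_U=\sum_{z\in U}K_z+\operatorname{span}\{\text{lags of closed walks in }U\}.$$

Order the plates by nondecreasing size and take the reduced row echelon basis of $S_U$. It consists of the $e_b$ with $b\notin C_U$, together with vectors $a_b$ whose pivots $b$ form a set $D_U\subseteq C_U$. Each $a_b$ has entry $1$ at $b$, vanishes at the other pivots, and lies in $L(M_b)$. Put
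$$\kappa_U=\prod_{b\in C_U\setminus D_U}M_b .$$

**Definition 2.** The connected components of $G$ are *clusters*. The *root* $r_U$ of a cluster $U$ is a vertex with the fewest copies, and we write $m_U=m_{r_U}$. Ties favor variables and otherwise follow a fixed order. The components of $U-r_U$ are again clusters, called the *children* of $U$.

Each vertex is the root of exactly one cluster, and $m_U$ does not decrease from parent to child. A cluster with at least two vertices has a variable as its root.

**Definition 3.** For a cluster $U$ and $c>0$, let $A_U(c)=S_U$ if $c\le m_U$. Otherwise let
$$A_U(c)=\bigl(K_{r_U}\cap L(c/m_U)\bigr)+\sum_{Y\text{ child of }U}\bigl(A_Y(c)\cap L(c/m_U)\bigr).\tag{1}$$
For nonzero $a\in S_U$, let $c_U(a)=\max\{c:a\in A_U(c)\}$. The *plate width* is
$$W=\max_{U\text{ cluster}}\frac{\theta_U}{\kappa_U},\qquad \theta_U=\min\Bigl(m_U,\ \min_{b\in D_U}\frac{c_U(a_b)}{M_b}\Bigr).\tag{2}$$

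The subspaces $A_U(c)\subseteq S_U$ shrink to zero as $c$ grows. They change only just after values of the form $m_z$ or $m_zM_b$, so the maximum exists and $W$ can be computed without unrolling. Since $c_U(a_b)\ge m_U\ge\kappa_UM_b$, we have $W\ge1$.

Informally, $A_U(c)$ lists the directions in which $G_M[U]$ can carry paths of total length $c$ with bounded congestion. When $c>m_U$, a path can afford a copy of the root only once every $c/m_U$ steps. Between visits it must move inside a child, or along a plate that the root lacks. Those moves fit only in plates of size at least $c/m_U$.

Algorithm 1 either conditions on the copies of the root or sweeps along a direction of low capacity. Different clusters may use different linear clocks during one sweep. The constant $\beta_0$ is fixed in Appendix A.1.

> **Algorithm 1: Decompose($U$).** Returns a tree decomposition of $G_M[U]$.
>
> 1. If $\theta_U=m_U$, make one bag for each component of $G_M[U]$, holding its copies of $r_U$. Let $\mathcal H$ be the set of children of $U$.
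> 2. Otherwise:
>    - Choose $b\in D_U$ with $\theta_U=c_U(a_b)/M_b$, and set $c=\min(2\theta_U,m_U)M_b$. Call a vertex or cluster *light* if its value $m$ is below $c$, and *heavy* otherwise. Let $\mathcal H$ be the set of maximal heavy clusters in $U$.
>    - Choose a linear functional $\varphi_U$ that vanishes on $A_U(c)$ and has $\varphi_U(a_b)=1$. Working downward, for each child $Y'$ of a light cluster $Y$, choose $\varphi_{Y'}$ that vanishes on $A_{Y'}(c)$ and agrees with $\varphi_Y$ on $L(c/m_Y)$.
>    - For each light $Y$ with root $z$, give $z[p]$ the interval of radius $\beta_0c/m_z$ around $\varphi_Y(\hat p)$. Here $\hat p$ is $p$ with its coordinates outside $P(z)$ set to zero.
>    - For each component of $G_M[U]$, make a path of bags. The bag at time $\tau$ holds the light copies in that component whose intervals contain $\tau$.
> 3. For each $Y\in\mathcal H$, call Decompose($Y$) and restrict the result to each component $X$ of $G_M[Y]$. Attach it to a bag holding all neighbors of $X$ in $G_M[U]$, and add the contents of that bag to every attached bag.

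**Theorem 1.** *For every $M$, Algorithm 1 applied to the components of $G$ gives a tree decomposition of $G_M$ of width $O(W)$, in time $N^{O(1)}$. Hence $Z$ can be computed with $N2^{O(W)}$ operations over any commutative semiring.*

*Proof.* See Appendix A.1. ∎

### 4.2 Complexity of inference

A *sum-product circuit* has table entries and positive constants as inputs, and binary $+$ and $\times$ gates. Every variable elimination schedule gives such a circuit. The size of a 3-CNF formula $\Phi$ is its number of variables plus clauses, and $\#\Phi$ is its number of solutions.

**Theorem 2.** *For every lagged plated factor graph there are constants $M_0,\gamma>0$ such that the following hold whenever all $M_b\ge M_0$.*

1. *$\operatorname{tw}(G_M)+1=\Theta(W)$.*
2. *Every sum-product circuit for $Z$ has at least $2^{\gamma W-1}$ nodes. This holds even if the circuit only approximates $Z$ on positive tables, within any factor independent of the tables.*
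3. *Given a 3-CNF formula $\Phi$ of size at most $\gamma W$, a zero-error algorithm finds, in expected time $N^{O(1)}$, nonnegative rational tables with*
$$\#\Phi\le Z\le\#\Phi+2^{-2N-1}.$$
*For size at most $\gamma\sqrt W$, the algorithm can be made deterministic.*

*Proof sketch* (the complete proof is in Appendix A.2). Recursion (1) prescribes paths made of nested strides. Paths in different directions can be confined to different residue classes, except in one case that yields a large grid minor directly. Paths in the same direction lie in translates of one generalized arithmetic progression, whose difference set is small. Two random paths therefore meet with probability $O(1/W)$, and the local lemma embeds every graph of size $\Omega(W)$ as a minor. All three claims follow from these minors. ∎

The threshold $M_0$ loses no generality. A plate below it can be unrolled into the template, and the theorem applied to the result. This happens at most $|B|$ times and produces only finitely many templates, so the constants still depend only on $G$.

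Without lags, $D_U$ is empty and (2) becomes
$$W=\max_{U\text{ connected}}\ \min_{z\in U}\prod_{b\in P(z)\setminus C_U}M_b .\tag{3}$$
The maximum may range over all connected sets because the smallest cluster $Y\supseteq U$ has $r_Y\in U$ and $C_Y\subseteq C_U$.

In this lag-free case, Theorem 2 holds with (3) for all $M$. Indeed, put $M'_b=\max(M_b,M_0)$. Then $G_M\subseteq G_{M'}$, and reduction modulo $M$ is a homomorphism $G_{M'}\to G_M$ with bounded fibers. Pulling back bags shows that $\operatorname{tw}+1$ changes only by a constant factor, as does (3). This gives part 1, and the other parts follow by unrolling the small plates.

### 4.3 The tractable templates

**Definition 4.** A connected set $U$ is an *obstruction* if it has one of the following forms.

- *Crossing plates:* no $z\in U$ has $P(z)=C_U$.
- *Grid:* two closed walks in $U$ have lags whose restrictions to $C_U$ are linearly independent.
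- *Coupled chains:* some closed walk in $U$ has nonzero lag on $C_U$ and uses only vertices with $P(z)\ne C_U$.

**Theorem 3.** *When all plates have size $n\ge2$, we have $W=n^k$ for an integer $k=k(G)\ge0$.*

1. *If $G$ has no obstruction, then $k=0$, and inference takes $O(N)$ operations for all $M$.*
2. *Otherwise $k\ge1$, and the smallest sum-product circuit has size $2^{\Theta(n^k)}$. Computing $Z$ is #P-hard, and approximating it within a factor $2^N$ is NP-hard.*

*A lag-free graph falls under case 1 exactly when the algorithm of Obermeyer et al. (2019a) succeeds on it.*

*Proof.* See Appendix A.3. ∎

In particular, their theorem holds with $\mathrm{FP}\ne\#\mathrm P$ in place of ETH.

The exponent $k$ is also conditionally optimal for unrestricted algorithms. The randomized counting form of the Satisfiability Hypothesis says that, for every $\varepsilon>0$, no bounded-error algorithm counts the solutions of CNF formulas of length $s$ in time $O(2^{s^{1-\varepsilon}})$ (Stearns and Hunt, 1990; MIT Hardness Group, 2026). The announced refutations of ETH leave it open. Convert such a formula parsimoniously to a 3-CNF of size $O(s)$, and apply Theorem 2(3) with $n=\Theta(s^{1/k})$. Under this hypothesis, no algorithm in case 2 runs in time $2^{n^{k-\varepsilon}}$ times a polynomial in the input length.

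## 5 Application to Common Models

The table evaluates (2) for several templates. A capital letter denotes the range of the corresponding index.

| Model | $W$ | $k$ |
|---|---|---|
| Independent chains $x_{it}$ along $t$, sharing a global variable | $1$ | 0 |
| Restricted Boltzmann machine on $x_i,y_j$ | $\min(I,J)$ | 1 |
| Chains $x_{it}$ along $t$, each joined to $h_t$ | $\min(I,T)$ | 1 |
| A factor on $x_{ij},y_{jl},z_{il}$ | $\min(IJ,JL,IL)$ | 2 |
| $d$-dimensional grid | product of the $d-1$ smallest sides | $d-1$ |
| Example 3.2 | $S\min(R,S)$ | 2 |

Appendix B works through the last row.

## 6 Conclusion

The plate width determines the treewidth and the logarithm of the sum-product cost per node, up to constant factors, for every plated factor graph with or without lags. It also gives a size up to which the graph encodes arbitrary counting problems. Our constants depend on the template and have not been optimized. Determining the leading constant of the treewidth remains open.

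## A Proofs

Two observations are used throughout.

**Finitely many configurations.** As $M$ and $c$ vary, there are finitely many possibilities for the clusters, the order of the plates, the comparisons of $c$ with each $m_Y$, and the subspaces $L(c/m_Y)$. These data form a *configuration*, and they determine the rational subspaces $A_Y(c)$. We make each linear-algebraic choice once per configuration, over $\mathbb Q$. All chosen vectors and functionals then belong to a finite set depending only on $G$.

**Routes.** A *route* in $U$ is a sequence of states $(z,p)\in U\times\mathbb Z^B$. A step either passes between $(f,p)$ and $(v,p+\delta_e)$ for an edge $e=(v,f)$, or is a *free move*, which keeps $z$ and adds an integer vector of $K_z$ to $p$. Routes can be translated and reversed. A route with all positions in $\mathcal M$ projects to a walk in $G_M[U]$, and every walk arises in this way.

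The displacements of routes in $U$ from $r_U$ to $r_U$ form a lattice $\Lambda_U$ spanning $S_U$. Consequently, for a component $X$ of $G_M[U]$, the points $p$ with $z[p]\in X$ lie in one coset of $S_U$. The cosets for different $z$ differ by bounded vectors.

A point of a coset is determined by its pivot coordinates, so each coset contains at most $|\mathcal M|/\kappa_U$ points of $\mathcal M$. Each copy of $z$ is represented by exactly $|\mathcal M|/m_z$ points.

### A.1 Proof of Theorem 1

We show that each call creates valid bags of size $O(\theta_U/\kappa_U)$. The recursion has bounded depth, so the width is then $O(W)$.

In step 1, the counts above show that a component has at most $m_U/\kappa_U=\theta_U/\kappa_U$ copies of $r_U$. These include all the neighbors needed in step 3.

Now consider step 2.

*The functionals exist.* We have $c>c_U(a_b)\ge m_U$, so $U$ is light and $a_b\notin A_U(c)$. This gives $\varphi_U$. By (1), if $\varphi_Y$ vanishes on $A_Y(c)$, then it vanishes on $A_{Y'}(c)\cap L(c/m_Y)$. The two requirements on $\varphi_{Y'}$ are therefore compatible. Moreover $c/m_Y\le c/m_U\le M_b$, so $a_b\in L(c/m_Y)$. Hence every chosen functional takes the value $1$ on $a_b$.

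For light $z$, let $\varphi_z$ be the functional of the cluster rooted at $z$, and put $s_z=c/m_z>1$. For heavy $z$, let $\varphi_z=\varphi_Y$, where $z\in Y\in\mathcal H$. Define the time of a copy by $\tau(z[p])=\varphi_z(\hat p)$.

If $z$ is light, then $\varphi_z$ vanishes on $K_z\cap L(s_z)$, and all plates outside $L(s_z)$ have size below $s_z$. Thus
$$|\varphi_z(p)-\tau(z[p])|=O(s_z)\qquad(p\in\mathcal M).\tag{4}$$
If $z\in Y\in\mathcal H$, then $\varphi_z$ vanishes on $S_Y\supseteq K_z$. The left side of (4) is then zero, and $\tau$ varies by $O(1)$ on each component of $G_M[Y]$.

*The bags are valid.* Take an edge of $U$ with a light end. One of its ends, $z$, is the root of a cluster containing the other end $z'$. Then $z$ is light, and $\varphi_z$ and $\varphi_{z'}$ agree on $L(s_z)$. They therefore differ by $O(s_z)$ on $\mathcal M$. By (4) and the boundedness of the lags, adjacent copies of $z$ and $z'$ have times differing by $O(s_z)$.

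For large enough $\beta_0$, the intervals of adjacent light copies thus intersect. Likewise, for a component $X$ of $G_M[Y]$ with $Y\in\mathcal H$, the interval of every neighbor of $X$ contains all times of $X$. All these neighbors are light, so step 3 finds its bag.

*The bags are small.* Fix a component of $G_M[U]$, a time $\tau$, and a light vertex $z$. The points representing copies of $z$ in the bag lie in one coset of $S_U$ and satisfy $|\varphi_z(p)-\tau|=O(s_z)$. Fix all their pivot coordinates except $p_b$. Since $\varphi_z(a_b)=1$, only $O(s_z)$ values of $p_b$ remain. The number of copies is therefore
$$O\Bigl(s_z\cdot\frac{|\mathcal M|}{\kappa_UM_b}\cdot\frac{m_z}{|\mathcal M|}\Bigr)=O\Bigl(\frac{c}{\kappa_UM_b}\Bigr)=O(\theta_U/\kappa_U).$$

Bags are needed only at interval endpoints and attachment times, so the construction takes polynomial time. Finally, prune the decomposition to at most $N$ bags and replace each factor in a bag by its boundedly many variables. Junction tree elimination then uses $N2^{O(W)}$ operations. ∎

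### A.2 Proof of Theorem 2

We first construct the paths, then use them to find minors, and finally derive the three claims.

Fix a cluster $U$ attaining $W$, and drop the subscript from $r,C,D,\theta,\kappa$. The claims are trivial for bounded $W$ once $\gamma$ is small. We may therefore assume $W>1$, so that $|U|\ge2$ and $r$ is a variable.

For $b\in D$, put $c=\theta M_b$, so that $a_b\in A_U(c)$. Start from $a^U=a_b$ and apply (1) repeatedly. For each cluster $Y\subseteq U$ with $m_Y<c$, this gives
$$a^Y=a_0^Y+\sum_{Y'\text{ child of }Y}a^{Y'},\qquad a_0^Y\in K_{r_Y},\quad a^{Y'}\in A_{Y'}(c),\tag{5}$$
with every term in $L(c/m_Y)$. Multiply all these vectors by one positive integer $\ell$, so that each $a_0^Y$ is integral and each $a^Y$ lies in $\Lambda_Y$. Let $\mathcal A$ be the finite set consisting of $0$ and all vectors obtained in this way, over all configurations.

**Lemma A.1.** *There is a constant $\beta$ with the following property. For every integer $q\ge2$ and every $b\in D$, there are vectors $g_{b,y}\in\mathcal A$ and nonempty sets $\Gamma_{b,y}\subseteq\mathbb Z^B$, indexed by $y\in U$, such that for each $t\in q\mathbb Z$ with $|t|\le M_b/q$ some route from $(r,0)$ to $(r,t\ell a_b)$ satisfies:*

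1. *Every position has $|p_{b'}|\le\beta(1+M_{b'}/q)$ for all $b'\in B$.*
2. *Every state $(y,p)$ has $p\in q\mathbb Z^B+\mathbb Zg_{b,y}+[-\beta,\beta]^B$. If $g_{b,y}\neq0$, then $\theta M_b<q^2m_y$.*
3. *The positions of the states at $y$ are covered by $O(1)$ translates of $\Gamma_{b,y}$, and $|\Gamma_{b,y}-\Gamma_{b,y}|=O(q^2m_y/\theta)$.*

We call such a route a *$b$-run*.

*Proof.* By reversal and translation it suffices to treat $t\ge0$. Say that a cluster $Y$ *strides* if $c\ge q^2m_Y$, and in that case put $\sigma_Y=q\lfloor c/(q^2m_Y)\rfloor$. Otherwise say that $Y$ *walks*, and put $\sigma_Y=1$. In both cases
$$\sigma_Y\ge c/(q^2m_Y).\tag{6}$$

We define recursively a route $R(Y,t)$ from $(r_Y,0)$ to $(r_Y,ta^Y)$.

If $Y$ walks, repeat $t$ times a fixed route in $Y$ of displacement $a^Y$.

If $Y$ strides, perform $\lfloor t/\sigma_Y\rfloor$ strides of length $\sigma_Y$, followed by one stride for the remainder. A stride of length $t'$ begins with the free move $t'a_0^Y$. Then, for each child $Y'$, it follows a fixed connecting route from $r_Y$ to $r_{Y'}$, follows $R(Y',t')$, and follows the connector backward. By (5), its displacement is $t'a^Y$. All stride lengths are multiples of $q$.

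We verify the three claims for $R(U,t)$.

(1) The vector $a^U$ lies in $L(M_b)$, and $t\le M_b/q$. In a striding cluster $Y$, each term of (5) lies in $L(c/m_Y)$, and $t'\le c/(qm_Y)$. Each level of the recursion therefore contributes $O(1+M_{b'}/q)$ to coordinate $b'$, with constants independent of $q$.

(2) Let $U=Y_0\supset\dots\supset Y_h$ be the chain of clusters containing $y$, stopped at the first that walks or has root $y$. Put $g_{b,y}=a^{Y_h}$ if $Y_h$ walks, and $g_{b,y}=0$ otherwise. Completed strides, their initial free moves, and completed excursions into children all have displacements in $q\mathbb Z^B$. At a visit to $y$, what remains is a bounded offset plus a multiple of $g_{b,y}$. If $Y_h$ walks, then $c<q^2m_{Y_h}\le q^2m_y$.

(3) Write $\sigma_i=\sigma_{Y_i}$ and $\sigma_{-1}=M_b$. This sequence is nonincreasing, because $c/m_U\le M_b$. Define
$$\Gamma^{(j)}=\Bigl\{\sum_{i=j}^h n_i\sigma_ia^{Y_i}:\ n_i\in\mathbb Z,\ 0\le n_i\le\sigma_{i-1}/\sigma_i\Bigr\},\qquad\Gamma^{(h+1)}=\{0\}.$$
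We claim that for $t\le\sigma_{j-1}$, the visits of $R(Y_j,t)$ to $y$ are covered by $O(1)$ translates of $\Gamma^{(j)}$. By downward induction, the visits in one stride, or in one repetition if $Y_j$ walks, are covered by $O(1)$ translates of $\Gamma^{(j+1)}$. The full strides or repetitions are translates of one another by multiples of $\sigma_ja^{Y_j}$. The remainder adds $O(1)$ further translates, which proves the claim.

Take $\Gamma_{b,y}=\Gamma^{(0)}$. By (6),
$$|\Gamma_{b,y}-\Gamma_{b,y}|\le\prod_{i=0}^h\frac{3\sigma_{i-1}}{\sigma_i}=\frac{3^{h+1}M_b}{\sigma_h}=O(q^2m_y/\theta).\qquad∎$$

**Lemma A.2.** *If $M_0$ is large enough, at least one of the following holds.*

- *(a) $D=\{b,b'\}$ has two elements, and $W=O(\min(M_b,M_{b'}))$.*
- *(b) There are a nonempty set $T\subseteq\mathcal M$ and walks from $r[p]$ to $r[p']$, for $p,p'\in T$, such that the walks of two independent uniform pairs meet with probability $O(1/W)$. The walks are computable in polynomial time.*

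*Proof.* We first choose offsets that separate runs in different directions. For each $y\in U$ and $g,g'\in\mathcal A$ with $S_U\not\subseteq K_y+\operatorname{span}(g,g')$, fix an integer functional $\psi$ that vanishes on $K_y+\operatorname{span}(g,g')$ but not on $S_U$.

There are finitely many such $\psi$, so some $u\in\Lambda_U$ lies in none of their kernels. Choose integer multiples $u_b$ of $u$, for $b\in D$, such that
$$|\psi(u_b-u_{b'})|>2\beta\|\psi\|_1\qquad\text{for all }\psi\text{ and all }b\ne b'.$$
These choices do not depend on $q$. Take a large constant $q$ exceeding twice every $|\psi(u_b-u_{b'})|$.

Let $p_0=(\lfloor M_b/2\rfloor)_b$, and put
$$T=\Bigl\{p_0+\sum_{b\in D}t_b\ell a_b+\sum_{b\notin C}t_be_b:\ t_b\in q\mathbb Z,\ 0\le t_b\le M_b/q\Bigr\}.$$
Then $|T|=\Omega(|\mathcal M|/\kappa)$ and $|T-T|\le2^{|B|}|T|$.

To travel from $p$ to $p'$, correct the coefficients $t_b$ one at a time.

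- For $b\notin C$, follow a fixed route to a vertex outside plate $b$, make a free move, and return.
- For $b\in D$, follow a fixed route of displacement $u_b$, then a $b$-run, then a fixed route of displacement $-u_b$.

The resulting route is the translate by $p$ of a route that depends only on $p'-p$. It has $O(1)$ states outside its runs. By Lemma A.1(1), coordinate $b$ stays within $\beta'(1+M_b/q)$ of its value at $p_0$, where $\beta'$ is independent of $q$. Taking $q\ge4\beta'$, and then $M_0$ large, keeps all routes in $\mathcal M$.

Suppose first that
$$S_U\subseteq K_y+\operatorname{span}(g_{b,y},g_{b',y})\tag{7}$$
for some $y$ and distinct $b,b'\in D$. We have $\dim S_U=|B\setminus C|+|D|$ and $\dim K_y\le|B\setminus C|$. So (7) forces $|D|=2$, $P(y)=C$, and both vectors $g$ to be nonzero. Then $m_y=\kappa M_bM_{b'}$. Lemma A.1(2), applied to $b$ and to $b'$, gives $W<q^2\min(M_b,M_{b'})$. This is case (a).

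Suppose now that (7) never holds. Then a $b$-run and a $b'$-run with $b\ne b'$ never share a copy of any $y$. Indeed, they start in $p_0+u_b+q\mathbb Z^B$ and $p_0+u_{b'}+q\mathbb Z^B$. For the functional $\psi$ chosen for $(y,g_{b,y},g_{b',y})$, a shared copy would put $\psi(u_b-u_{b'})$ within $2\beta\|\psi\|_1$ of a multiple of $q$. Our choices exclude this.

Fix the second route, and fix the difference $p'-p$ of the first. By Lemma A.1(3), if their $b$-runs meet at a copy of $y$, then $p$ lies in one of $O(1)$ translates of $\Gamma_{b,y}-\Gamma_{b,y}+K_y$. The number of such $p\in\mathcal M$ is
$$O(m_y/\theta)\cdot|\mathcal M|/m_y=O(|\mathcal M|/\theta).$$
The same bound covers meetings that involve the $O(1)$ other states, since a single point lies in a translate of any $\Gamma_{b,y}$ and $m_y\ge\theta$. Summing over the differences bounds the probability of a meeting by
$$O\Bigl(\frac{|T-T|\,|\mathcal M|}{\theta\,|T|^2}\Bigr)=O(\kappa/\theta)=O(1/W).\qquad∎$$

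A *model* of a graph $H$ in $G_M$ is a family of disjoint connected sets $X_h$, one per vertex of $H$, with an edge between $X_h$ and $X_{h'}$ for every edge $hh'$. Call it *good* if each $X_h$ contains a variable copy that is not isolated in $G_M$. If $H$ has a good model, so does every minor of $H$. Let $H^\circ$ be $H$ with each edge replaced by a path of three edges.

**Lemma A.3** (after Korhonen and Lokshtanov, 2024). *Let $H$ have no isolated vertex. Map the vertices of $H^\circ$ to variable copies, and its edges to walks between the images of their ends. If edges without a common end receive disjoint walks, then $H$ has a good model.*

*Proof.* For a vertex $h$ of $H$, let $X_h$ be the union of the walks of the edges at $h$. These sets are connected and pairwise disjoint. The middle walk of an edge $hh'$ meets $X_h$ and $X_{h'}$, but no other such set and no other middle walk. Take a shortest path within it from $X_h$ to $X_{h'}$, and add its interior to $X_h$. ∎

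**Lemma A.4.** *For some constant $\gamma_1>0$, either the square grid of side $\lfloor\gamma_1W\rfloor$ has a good model in $G_M$, or every graph with at most $\gamma_1W$ vertices and edges has one. The model can be found in expected polynomial time. It can be found deterministically for the grid, and for graphs of size at most $\gamma_1\sqrt W$ in the second case.*

*Proof.* In case (a) of Lemma A.2, fix routes from $r$ to $r$ with displacements $\ell a_b$ and $\ell a_{b'}$. For a large constant $q'$, place the lattice point $(i,j)$ at $p_0+q'\ell(ia_b+ja_{b'})$. Represent each unit edge by $q'$ repetitions of the appropriate route.

Every vertex of $U$ lies in the plates $b$ and $b'$. In these two coordinates, each walk stays within $O(1)$ of its straight segment, uniformly in $q'$. Unit edges without a common end therefore receive disjoint walks. Both $a_b$ and $a_{b'}$ lie in $L(\min(M_b,M_{b'}))$, so a lattice of side $\Omega(W)$ fits in $\mathcal M$. It contains $H^\circ$ for a grid $H$ of side $\Omega(W)$, and Lemma A.3 applies.

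In case (b), we may assume that all degrees of $H$ lie between one and three, since every graph is a minor of such a graph of proportional size. Assign independent uniform points of $T$ to the vertices of $H^\circ$, and use the walks of Lemma A.2. For each two edges without a common end, the bad event that their walks meet has probability at most $\pi=O(1/W)$. Each bad event shares a random point with at most $d=O(|E(H)|)$ others.

Moser and Tardos (2010) prove that if $e\pi(d+1)\le1$, then repeatedly resampling the variables of a violated event avoids all bad events. For $d\ge1$, the expected number of resamplings is at most the number of events. Their condition holds when $\gamma_1$ is small, and Lemma A.3 applies.

If $H$ has size at most $\gamma_1\sqrt W$, the expected number of bad events is below one. The method of conditional expectations then finds the points. It takes polynomial time, because each event involves four points and $|T|\le N^{|B|}$. ∎

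**Lemma A.5** (after Komarath et al., 2023). *A sum-product circuit that approximates $Z$ on all positive tables within a fixed factor has at least $2^{\operatorname{tw}(G_M)}$ nodes.*

*Proof.* Substitute $e^{\lambda w_i}$ for the $i$th table entry and let $\lambda\to\infty$, for arbitrary real $w$. This shows that the exponent vectors of $Z$ and of the circuit's polynomial have the same convex hull. The exponent vectors of $Z$ are 0/1 vectors. They are thus the vertices of that hull and its only integer points, so the two polynomials have the same monomials.

These monomials correspond to assignments of the non-isolated variables. For each assignment, fix a parse tree producing its monomial, with one child kept at each sum gate and both at each product gate. It has exactly one leaf for each factor copy. Put each variable in the bags of the smallest subtree joining the leaves of its factors. Adding each factor to its own leaf gives a tree decomposition. Some bag therefore holds at least $\operatorname{tw}(G_M)$ variables. Charge the assignment to the circuit node $g$ at that bag.

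Let $v$ lie in this bag, and consider another assignment whose parse tree contains $g$. We claim that the two agree on $v$. This is clear if $g$ is an input. Otherwise there is a node $g'$ with factors of $v$ both inside and outside its subtree, where $g'=g$ if $g$ is a sum and $g'$ is a child of $g$ if $g$ is a product. The node $g'$ also occurs in the second tree.

Substituting the second tree's subtree at $g'$ gives another parse tree, and hence a monomial of $Z$. The new subtree must supply the same factor copies as the old one. Consistency of the monomial forces the two values of $v$ to agree. Each node is therefore charged by at most a $2^{-\operatorname{tw}(G_M)}$ fraction of the assignments. ∎

**Proof of Theorem 2.** Square grids have treewidth linear in their side, and bounded-degree expanders have treewidth linear in their size (Grohe and Marx, 2009). Treewidth does not increase under taking minors. Part 1 thus follows from Lemma A.4 and Theorem 1, and part 2 follows from Lemma A.5.

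For part 3, let $\Phi$ have size $s$. Express it by a circuit of NAND gates and copy nodes, with one Boolean unknown per node. Assign penalties as follows.

- A gate $w=\operatorname{NAND}(x,y)$ receives $xy-2xu-2yu+3u$, where $u=1-w$. This is zero when the gate is correct and at least one otherwise (Rosenberg, 1975).
- A copy $y$ of $x$ receives $(x-y)^2$.
- A node $w$ required to be $0$ or $1$ receives $w$ or $1-w$, respectively.

The total penalty $\mathcal E$ is a quadratic polynomial with nonnegative integer values. Its zeros correspond bijectively to the solutions of $\Phi$. Let $H$ join two unknowns when they occur in a common monomial. For the usual circuit, $H$ has size $O(s)$.

If Lemma A.4 supplies a grid, use instead an array with a row for each variable and a column for each clause. A cell passes the variable's value from west to east. From north to south it passes a bit recording whether the clause is satisfied so far. That bit must be $0$ at the top and $1$ at the bottom.

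There are four cell types. Each has a planar NAND circuit with its terminals on the four sides, because crossings can be replaced by planar NAND gadgets (Goldschlager, 1977). Let all fan-out occur at copy nodes. Each gate then has degree three, so the edge of $H$ between its inputs can be drawn alongside the input wires. Thus $H$ is assembled from finitely many types of plane tiles. Drawing each type in a sufficiently fine grid of constant size, with terminals aligned, exhibits $H$ as a minor of a grid of side $O(s)$.

In either case, for small $\gamma$, Lemma A.4 gives a good model $(X_h)$ of $H$ within the claimed time. Name two values $0$ and $1$ in every domain. Start with 0/1 tables that impose three rules.

- Variables in the sets $X_h$ take values in $\{0,1\}$.
- All other non-isolated variables take the value $0$.
- A factor in $X_h$ requires its neighbors in $X_h$ to be equal.

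Each $X_h$ now carries one free bit. Because the model is good, every factor in $X_h$ is adjacent to a variable carrying that bit. For an edge $hh'$, the factor end of an edge between $X_h$ and $X_{h'}$ sees both bits. Hence every term $\mu$ of $\mathcal E$ can be evaluated at some factor, and we multiply that table by $\lambda^{-\mu}$, where $\lambda=2^{3N+1}$. Rescale one table to cancel the known contribution of the isolated variables.

Now $Z=\sum\lambda^{-\mathcal E}$, summed over at most $2^N$ bit vectors. Therefore $\#\Phi\le Z\le\#\Phi+2^N/\lambda$, as required. ∎

### A.3 Proof of Theorem 3

Let all plates have size $n\ge2$. For a connected set $U$, put $d_U=\min_{z\in U}|P(z)\setminus C_U|$. Let $\rho_U$ be the rank of the lags of its closed walks, restricted to $C_U$. Call $z\in U$ *inner* if $|P(z)\setminus C_U|>d_U$. Put $\epsilon_U=0$ if the closed walks through inner vertices alone attain rank $\rho_U$, and $\epsilon_U=1$ otherwise.

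Let $U$ be a cluster. For $m_U<c\le nm_U$ we have $L(c/m_U)=\mathbb R^B$, and the clusters $Y\subseteq U$ with $m_Y<c$ are those with $m_Y=m_U$. Unfolding (1) shows that $A_U(c)$ is spanned by the $e_b$ with $b\notin C_U$ and the lags of the inner closed walks. For $c>nm_U$, it is zero. Hence $\theta_U=m_Un^{-\epsilon_U}$, and
$$\theta_U/\kappa_U=n^{k_U},\qquad k_U=d_U+\rho_U-\epsilon_U .$$

Thus $W=n^k$, where $k$ is the largest $k_U$ over clusters. Applying Theorem 2(1) to the template induced by any connected set $U$ shows that $k_U\le k$ for that set too.

Since $\epsilon_U\le\rho_U$, we have $k_U\ge1$ whenever $d_U\ge1$ or $\rho_U\ge2$. These are the first two obstructions. In the remaining case, $d_U=0$ and $\rho_U\le1$. Then $k_U\ge1$ holds exactly when an inner closed walk has nonzero lag on $C_U$, which is the third obstruction. So $k=0$ if and only if $G$ has no obstruction.

Every $G_M$ is a subgraph of an unrolling with equal plate sizes. If $k=0$, the treewidth is therefore bounded for all $M$, and inference takes $O(N)$ operations. If $k\ge1$, Theorems 1 and 2 give the circuit bound. The deterministic reduction in Theorem 2(3), with $n=\Theta(s^2)$, gives both hardness claims: $\lfloor Z\rfloor=\#\Phi$, and either $Z\ge1$ or $Z\le2^{-2N-1}$.

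Finally, let $G$ have no lags. If tensor variable elimination succeeds, it yields polynomial-size circuits, so $k=0$.

If it fails, it has formed a factor with some plate set $Q$ whose remaining variables have plate sets that are proper subsets of $Q$ with union $Q$. Two of these variables, $u$ and $w$, must have incomparable plate sets. By induction on the elimination steps, the factor comes from a connected set $Y$ of original vertices whose plate sets all contain $Q$, and both $u$ and $w$ are adjacent to $Y$. The connected set $Y\cup\{u,w\}$ has common plates $P(u)\cap P(w)$, which is the plate set of none of its members. It is therefore an obstruction. ∎

## B Walking through Algorithm 1

Consider Example 3.2, with coordinates $(r,s,t)$ and $R\ge2$. The top cluster $U$ has root $h$, so
$$m_U=ST,\qquad D_U=C_U=\{s,t\},\qquad\kappa_U=1.$$
Its two children contain $x$ and $y$. Each has $m=RST$, and their subspaces are spanned by $(0,1,1)$ and $(0,-1,1)$, respectively. They and their descendants each contribute $1$ to the maximum in (2).

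For $c>ST$, the two diagonal directions survive in (1) exactly when $c\le RST$ and $c/(ST)\le S$. Hence $c_U(e_s)=c_U(e_t)=ST\min(R,S)$, and
$$W=\min\bigl(ST,\ T\min(R,S),\ S\min(R,S)\bigr)=S\min(R,S).$$

Suppose that $R,T\ge2S$. Algorithm 1 sweeps along plate $t$ with $c=2S^2T$, and only $h$ is light. The clocks are $t$ for $h$, $t-s$ for $x$, and $t+s$ for $y$. Each diagonal chain is thus eliminated at a single moment. Each copy of $h$ stays in the bags for $O(S)$ time steps, which covers the moments of both its diagonals. Since $S$ copies of $h$ enter per step, the bags have size $O(S^2)$. By Theorem 2, no elimination order improves this by more than a constant factor.
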